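\documentclass[runningheads,fleqn]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\dg}{\mathfrak{d}}
\newcommand{\fv}{\mathtt{fv}}
\newcommand{\lv}{\mathtt{lv}}
\newcommand{\dom}{\mathit{Dom}}
\newcommand{\sol}{\mathit{Sol}}
\newcommand{\ueq}{\simeq^{?}}
\newcommand{\hops}{\textnormal{\textsc{Hops}}}
\newcommand{\varelim}{\mathsf{VarElim}}
\newcommand{\rl}[1]{\textsf{#1}}

\begin{document}
\title{A Short Correctness Proof for Higher-Order Pattern Unification
Modulo Min-Transitive Similarity Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Pattern Unification Modulo Similarity}
\institute{}
\maketitle

\begin{abstract}
Unification modulo a similarity relation lets different constants match to a
degree. For simply-typed higher-order patterns and the minimum T-norm, Dundua
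and Kutsia showed that a unifiable problem has a most general unifier of
maximal degree, and gave an algorithm that finds one. We give a short,
self-contained proof that their algorithm is terminating, sound, and complete.
Soundness, generality, and maximality of the degree all follow from one
invariant: at every level from the cut value up to~$1$, each step preserves the
set of solutions. No result about crisp unification is assumed.
\end{abstract}

\section{Introduction}
\label{sect:intro}

When knowledge is imprecise, an inference step should not fail merely because
two closely related symbols are different. Similarity relations~\cite{Zadeh71}
measure such closeness by a number in $[0,1]$. Unification then asks for a
substitution that makes two terms similar to at least a given degree, the cut
value. A good answer should be as general as possible, and it should also reach
the highest possible degree.

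For first-order terms, similarity-based unification was studied
in~\cite{FGS00,Sessa02,AP17}, among other works. Dundua and Kutsia~\cite{DK25}
extended Sessa's weak unification~\cite{Sessa02} to Miller's higher-order
patterns~\cite{Miller91,Nipkow93}. Their main result
\cite[Theorems~2--4]{DK25} is that, for the minimum T-norm, their algorithm
\hops{} terminates and computes a most general unifier of maximal degree
whenever a unifier exists. Theirs is the only earlier proof that we know of. It
treats soundness and completeness in separate lemmas. The completeness lemma
takes an idempotent unifier through each rule, constructs an extension and a
matching substitution subject to several disjointness conditions, and maintains
an inequality between degrees. Both lemmas rely on the correctness of crisp
pattern unification for the variable elimination step.

\paragraph*{Our contribution.}
We prove the same result, for the same algorithm and any order of selecting
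equations, from a single invariant. The algorithm runs with the cut value
$\mu$, but we look at its solutions at an arbitrary level $\nu\in[\mu,1]$ and
show that no step changes them. For a computed answer $(\sigma,\dg)$ this gives
\[
 \tau \text{ is a unifier of degree at least }\nu
 \iff
 \dg\ge\nu \text{ and } \tau \text{ is a $\nu$-instance of }\sigma,
\]
where, as usual, the instance relation ignores the fresh variables of the run.
Taking $\tau=\sigma$ yields soundness. Taking for $\nu$ the degree of $\tau$
yields generality and maximality together. The proof needs neither idempotent
substitutions nor the correctness of crisp unification, and it uses no lemma
of~\cite{DK25}. Termination is measured by two natural numbers. Three details
that the rules in~\cite{DK25} leave implicit are made explicit in
Remark~\ref{rem:rules}.

The ingredients are classical. Proving correctness by preservation of solutions
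follows Martelli and Montanari~\cite{MM82}, and transformation systems of this
kind appear in first-order fuzzy unification in~\cite{FGS00,AP17}. Extending a
solution to fresh variables is standard in higher-order unification, see,
e.g.,~\cite{SG89}. The arguments about bound variables are those of crisp
pattern unification~\cite{Miller91,Nipkow93}. The view of a similarity as a
family of equivalence relations is due to Zadeh~\cite{Zadeh71} and was used in
logic programming by Sessa~\cite{Sessa02}. What we add is their combination
into one invariant for \hops{} and its subalgorithm.

\paragraph*{Organization.}
Section~\ref{sect:prelim} fixes the notation. Section~\ref{sect:unif} recalls
the algorithm and contains the proof. Section~\ref{sect:discussion} comments on
the crisp case and on other T-norms, and Section~\ref{sect:concl} sums up.

\section{Preliminaries}
\label{sect:prelim}

\subsubsection*{Term Language.}
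We consider simply-typed $\lambda$-terms modulo $\alpha\beta\eta$. They are
written in $\eta$-long $\beta$-normal form, except that arguments of free
variables are not expanded. Free variables $F,G,H,X$ are kept syntactically
apart from bound variables $x,y,z,w$. A \emph{rigid symbol}, denoted $a$ or
$b$, is a constant or a bound variable. We write $\bar x$ for a list
$x_1,\ldots,x_n$ of distinct bound variables, and also for the set of its
members. \emph{Higher-order patterns} are the well-typed terms of the form
\[
 t ::= \lambda x.t \mid a(t_1,\ldots,t_m) \mid F(\bar x),
\]
where the last two forms, called \emph{rigid} and \emph{flexible}, have basic
type. As in~\cite{DK25}, all terms in problems and unifiers are patterns. We
define their \emph{size} by
\[
 |\lambda x.t| = 1+|t|,\qquad
 |a(t_1,\ldots,t_m)| = 2+|t_1|+\cdots+|t_m|,\qquad
 |F(\bar x)| = 1.
\]

The set of free variables of $t$ is $\fv(t)$. When binders are removed, a bound
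variable may occur in $t$ without its $\lambda$. We call such an occurrence
\emph{loose} and write $\lv(t)$ for the set of variables that are loose in $t$.
Input terms have none.

A \emph{substitution} maps each free variable to a pattern of the same type
without loose variables, and changes only a finite set of variables, its domain
$\dom$. We use postfix notation, so that $t(\sigma\rho)=(t\sigma)\rho$, and
write $\varepsilon$ for the identity. Substitutions commute with abstractions
and rigid symbols. On a flexible term, $\beta$-reduction is a simultaneous,
capture-avoiding renaming: if $F\rho=\lambda\bar x.r$, then
$F(\bar y)\rho=r[\bar y/\bar x]$. Hence instances of patterns are patterns, and
\begin{equation}
\label{eq:flex}
 F\rho=\lambda\bar x.\bigl(F(\bar x)\rho\bigr),\quad
 \lv\bigl(F(\bar x)\rho\bigr)\subseteq\bar x,\quad
 F(\bar y)\rho=\bigl(F(\bar x)\rho\bigr)[\bar y/\bar x].
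\end{equation}

\subsubsection*{Fuzzy Relations.}
Throughout, $\wedge$ is the minimum on $[0,1]$. We fix a \emph{similarity
relation} $\cR$ on symbols, that is, a symmetric map into $[0,1]$ with
$\cR(u,u)=1$ and $\cR(u,u'')\ge\cR(u,u')\wedge\cR(u',u'')$. Its value on
distinct symbols is $0$ unless they are constants of the same type. It extends
to patterns by
\begin{align*}
 &\cR(\lambda x.t,\lambda x.s)=\cR(t,s),\qquad \cR(F(\bar x),F(\bar x))=1,\\
 &\cR(a(t_1,\ldots,t_m),b(s_1,\ldots,s_m))
   =\cR(a,b)\wedge\cR(t_1,s_1)\wedge\cdots\wedge\cR(t_m,s_m),
\end{align*}
with value $0$ in all other cases.

For $0<\nu\le1$, let $t\simeq_\nu s$ mean $\cR(t,s)\ge\nu$. On constants this
is an equivalence relation. A minimum is at least $\nu$ exactly when all its
arguments are. Therefore $t\simeq_\nu s$ holds exactly when $s$ arises from $t$
by replacing occurrences of constants with $\simeq_\nu$-equivalent constants.
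This description has three consequences.
\begin{description}
\item[(R1)] The relation $\simeq_\nu$ is an equivalence on patterns.
\item[(R2)] If $t\simeq_\nu s$, then $|t|=|s|$, and $t$ and $s$ have the same
 loose variables at the same positions.
\item[(R3)] If $X\rho\simeq_\nu X\rho'$ for all $X\in\fv(t)$, then
 $t\rho\simeq_\nu t\rho'$.
\end{description}
The first two are immediate. The third follows by induction on $t$, since in
the flexible case the same renaming is applied to two terms that differ only in
equivalent constants.

\begin{definition}[Problem, unifier, degree, mgu]
A \emph{problem} $P$ is a finite set of equations $t\ueq s$ between patterns.
Let $\cR(P)$ be the minimum of $\cR(t,s)$ over its equations, with
$\cR(\emptyset)=1$. Given a \emph{cut value} $0<\mu\le1$, a substitution $\tau$
is an \emph{$(\cR,\mu)$-unifier} of $P$ if its \emph{degree} $\cR(P\tau)$ is at
least $\mu$.

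We write $\sigma\preceq_\nu^V\tau$ if there is a substitution $\rho$ with
$X\sigma\rho\simeq_\nu X\tau$ for all $X\in V$. An $(\cR,\mu)$-unifier $\sigma$
of $P$ is \emph{most general} if $\sigma\preceq_\mu^{\fv(P)}\tau$ for every
$(\cR,\mu)$-unifier $\tau$ of $P$.
\end{definition}

\section{Similarity-based unification of higher-order patterns}
\label{sect:unif}

We recall the algorithm \hops{} of~\cite{DK25} for a fixed cut value $\mu$. A
\emph{configuration} is either $\bot$ or a triple $P;\sigma;\dg$ of a problem,
a substitution, and a number $\dg\in[\mu,1]$. A \emph{run} on a problem $P_0$
starts from $P_0;\varepsilon;1$. While equations remain, it selects any one of
them, $e$, and applies a rule to it. Every rule except \rl{Fail} requires the
two sides of $e$ to have the same type and has the form
\begin{equation}
\label{eq:step}
 \{e\}\uplus P;\ \sigma;\ \dg \ \leadsto\
 E\cup P\vartheta;\ \sigma\vartheta;\ \dg'.
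\end{equation}
Unless stated otherwise, $E=\emptyset$, $\vartheta=\varepsilon$, and
$\dg'=\dg$. The variables $H$ and $H_i$ are \emph{fresh}: they have suitable
types and have not appeared earlier in the run.

\begin{description}
\item[\rl{Abs}:] $e$ is $\lambda x.t\ueq\lambda x.s$. Then $E=\{t\ueq s\}$.
\item[\rl{Dec}:] $e$ is $a(t_1,\ldots,t_m)\ueq b(s_1,\ldots,s_m)$ with
 $\dg\wedge\cR(a,b)\ge\mu$. Then $E=\{t_i\ueq s_i\mid 1\le i\le m\}$ and
 $\dg'=\dg\wedge\cR(a,b)$.
\item[\rl{SV}:] $e$ is $F(\bar x)\ueq F(\bar y)$. Then
 $\vartheta=\{F\mapsto\lambda\bar x.H(\bar z)\}$, where $\bar z$ lists the
 $x_i$ with $x_i=y_i$.
\item[\rl{Ori}:] $e$ is $s\ueq F(\bar x)$, where the head of $s$ is a constant
 or belongs to $\bar x$. Then $E=\{F(\bar x)\ueq s\}$.
\item[\rl{LF}:] $e$ is $F(\bar x)\ueq s$ with $F\notin\fv(s)$, and
 $\varelim(e)$ returns $\varphi$. Then $\vartheta$ is the restriction of
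 $\varphi$ to $\fv(e)$.
\item[\rl{Fail}:] None of the above applies to $e$. The next configuration is
 $\bot$.
\end{description}

The subalgorithm $\varelim(e)$ starts from the state $\{e\};\varepsilon$ and
applies the following two rules exhaustively. They also have the
form~\eqref{eq:step}, without the degree. If the call reaches
$\emptyset;\varphi$, it returns $\varphi$. If it stops earlier, it is
\emph{stuck}.

\begin{description}
\item[\rl{VE1}:] The selected equation is
 $F(\bar x)\ueq a(\lambda\bar w_1.s_1,\ldots,\lambda\bar w_m.s_m)$, where $a$
 is a constant or belongs to $\bar x$, the $s_i$ have basic types, and the
 $\bar w_i$ are chosen disjoint from $\bar x$. Then
 \begin{align*}
  E&=\{H_i(\bar x,\bar w_i)\ueq s_i\mid 1\le i\le m\},\\
  \vartheta&=\{F\mapsto\lambda\bar x.
   a(\lambda\bar w_1.H_1(\bar x,\bar w_1),\ldots,
     \lambda\bar w_m.H_m(\bar x,\bar w_m))\}.
 \end{align*}
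\item[\rl{VE2}:] The selected equation is $F(\bar x)\ueq G(\bar y)$. With
 $\bar z$ listing $\bar x\cap\bar y$,
 \[
  \vartheta=\{F\mapsto\lambda\bar x.H(\bar z),\
              G\mapsto\lambda\bar y.H(\bar z)\}.
 \]
\end{description}

As noted in~\cite{DK25}, every state $Q;\varphi$ of a call has the following
property.
\begin{description}
\item[(U)] Each left-hand side in $Q$ is flexible, and its head occurs nowhere
 else in $Q$.
\end{description}
Indeed, (U) holds at the start because $F\notin\fv(s)$. The rule \rl{VE1}
creates left-hand sides with distinct fresh heads, and \rl{VE2} changes only
right-hand sides of the remaining equations, replacing $G$ by a fresh variable.
By (U), it does not matter whether \rl{VE1} applies $\vartheta$ to the rest of
$Q$ (in~\cite{DK25} it does not).

\begin{remark}
\label{rem:rules}
We have made three points explicit. The heads in \rl{Dec} may be bound
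variables. The rule \rl{VE1} removes the binders $\bar w_i$ that the
$\eta$-expansion prescribed in~\cite{DK25} puts on both sides of a new
equation. Finally, a stuck call makes \rl{LF} inapplicable and so leads to
\rl{Fail}. The first two are needed already to solve
$\lambda x.x\ueq\lambda x.x$ and $F\ueq f(\lambda x.x)$.
\end{remark}

Given a run, let $V$ be the set of all free variables other than those that the
run introduces as fresh. In particular, $\fv(P_0)\subseteq V$.

We \emph{unfold} the calls of $\varelim$, so that all rules can be treated
alike. For a call made at $\{e\}\uplus P;\sigma;\dg$, we read its state
$Q;\varphi$ as the configuration $Q\cup P\varphi;\ \sigma\varphi;\ \dg$. Then
\rl{VE1} and \rl{VE2} become steps~\eqref{eq:step} on whole configurations, and
a successful call ends in $P\varphi;\sigma\varphi;\dg$. This differs from the
result of \rl{LF} only by bindings for variables created and eliminated within
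the call. Those bindings affect neither the later problems and degrees nor the
values of the computed substitution on $V$.

\begin{example}
\label{ex:run}
Let $f,g,p$ be constants, $\cR(f,g)=0.7$, and $\mu=0.4$. An unfolded run
transforms the problem as follows:
\begin{align*}
 &\{\lambda x,y.\,p(F(x),F(y))\ueq
    \lambda x,y.\,p(f(\lambda w.G(w,y)),g(\lambda w.w))\}
    \leadsto_{\rl{Abs},\rl{Abs},\rl{Dec}}\\
 &\{F(x)\ueq f(\lambda w.G(w,y)),\ F(y)\ueq g(\lambda w.w)\}
    \leadsto_{\rl{VE1}}\\
 &\{H_1(x,w)\ueq G(w,y),\ f(\lambda w.H_1(y,w))\ueq g(\lambda w.w)\}
    \leadsto_{\rl{VE2}}\\
 &\{f(\lambda w.H(w))\ueq g(\lambda w.w)\}
    \leadsto_{\rl{Dec},\rl{Abs}}
  \{H(w)\ueq w\}\leadsto_{\rl{VE1}}\emptyset.
\end{align*}
It computes $F\mapsto\lambda x.f(\lambda w.w)$ and $G\mapsto\lambda w,y.w$,
with degree $0.7$.
\end{example}

\begin{theorem}[Termination of \hops]
\label{thm:termination}
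Every run on a pattern problem is finite and ends in $\bot$ or in a
configuration $\emptyset;\sigma;\dg$.
\end{theorem}
\begin{proof}
The substitutions of \rl{SV} and \rl{VE2} turn flexible terms into flexible
terms, so they preserve sizes. Together with (U), this shows that \rl{VE1} and
\rl{VE2} decrease the total size of the right-hand sides in $Q$. Thus every
call of $\varelim$ stops.

Let $N$ be the number of free variables of the current problem, and $W$ the sum
of $2|t|+|s|$ over its equations $t\ueq s$. The rules \rl{Abs}, \rl{Dec},
\rl{SV}, and \rl{Ori} do not increase $N$, and they decrease $W$. For \rl{Ori}
this is because a rigid term is larger than a flexible one.

The rule \rl{LF} decreases $N$. To see this, count during the call the free
variables of $Q\cup P\varphi$ that are not heads of left-hand sides in $Q$.
Initially there are $N-1$. Each step eliminates the selected head $F$ and
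leaves the other heads in place. The variables created by \rl{VE1} are not
counted, and \rl{VE2} trades the counted variable $G$ for $H$. So the count
never grows. At the end $Q=\emptyset$, and all variables are counted.

Hence every step other than \rl{Fail} decreases $(N,W)$ lexicographically. Some
rule applies to every equation, so the last configuration is as stated. \qed
\end{proof}

A run that ends in $\emptyset;\sigma;\dg$ \emph{succeeds} with the
\emph{answer} $(\sigma,\dg)$.

Now fix a run and a level $\nu\in[\mu,1]$. We call a substitution $\rho$ a
\emph{witness} for a substitution $\tau$ in the configuration $P;\sigma;\dg$ if
\[
 \dg\wedge\cR(P\rho)\ge\nu
 \qquad\text{and}\qquad
 X\sigma\rho\simeq_\nu X\tau\ \text{ for all }X\in V.
\]
Let $\sol_\nu(C)$ be the set of all $\tau$ that have a witness in $C$, and let
$\sol_\nu(\bot)=\emptyset$.

\begin{lemma}[Invariance]
\label{lem:inv}
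If $C\leadsto C'$ is a step of the unfolded run, then
$\sol_\nu(C)=\sol_\nu(C')$.
\end{lemma}
\begin{proof}
\emph{Failure.} If $C'=\bot$, then $C$ contains an equation of one of the
following kinds. In each case, no $\rho$ makes its sides
$\simeq_\nu$-equivalent, so $\sol_\nu(C)=\emptyset$.
\begin{itemize}
\item The sides have different types, or they have rigid heads $a,b$ with
 $\cR(a,b)<\mu\le\nu$. Substitutions change neither types nor rigid heads.
\item One side is $F(\bar x)$, and the head of the other is a bound variable
 $y\notin\bar x$. (By (U), this covers stuck calls.) After applying $\rho$, the
 variable $y$ is loose on one side only, by~\eqref{eq:flex}, and (R2) applies.
\item The equation is $F(\bar x)\ueq s$, and $s$ has a proper subterm
 $F(\bar y)$. Only abstractions and rigid symbols lie above that subterm, so
 $|s\rho|>|F(\bar y)\rho|=|F(\bar x)\rho|$, and (R2) applies again.
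\end{itemize}

\emph{From $C'$ to $C$.} Every other step has the form~\eqref{eq:step}, and for
all $\rho$ we have
\[
 \dg'\wedge\cR(E\rho)=\dg\wedge\cR(\{e\}\vartheta\rho).
\]
For \rl{Abs}, \rl{Dec}, and \rl{Ori} this is the definition of $\cR$ and its
symmetry. For \rl{SV} and \rl{VE2}, both sides of $e\vartheta$ are $H(\bar z)$.
For \rl{VE1}, $\vartheta$ does not change the right-hand side of $e$, by (U),
so $E$ is obtained from $e\vartheta$ by removing the common head $a$ and the
binders $\bar w_i$. Taking the minimum of both sides with
$\cR(P\vartheta\rho)$, we get
\begin{equation}
\label{eq:witness}
 \rho\text{ is a witness for $\tau$ in }C'
 \iff
 \vartheta\rho\text{ is a witness for $\tau$ in }C.
\end{equation}
Thus $\sol_\nu(C')\subseteq\sol_\nu(C)$, with equality when
$\vartheta=\varepsilon$.

\smallskip
\emph{From $C$ to $C'$.} Only \rl{SV}, \rl{VE1}, and \rl{VE2} remain. In all
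three, $e$ has the form $F(\bar x)\ueq s$. Let $\rho$ be a witness for $\tau$
in $C$. Then $s\rho\simeq_\nu F(\bar x)\rho$, so $\lv(s\rho)\subseteq\bar x$ by
(R2) and~\eqref{eq:flex}. Redefine $\rho$ on the fresh variables of the step:
\[
 H\rho:=\lambda\bar z.(s\rho)\ \text{ for \rl{SV} and \rl{VE2}},\qquad
 H_i\rho:=\lambda\bar x,\bar w_i.(s_i\rho)\ \text{ for \rl{VE1}}.
\]
We must check that these terms have no loose variables.
\begin{itemize}
\item \rl{VE1}: The term $\lambda\bar w_i.(s_i\rho)$ is an argument of $s\rho$,
 so its loose variables are in~$\bar x$.
\item \rl{VE2}: Here $s=G(\bar y)$, so
 $\lv(s\rho)\subseteq\bar x\cap\bar y=\bar z$.
\item \rl{SV}: Here $s\rho=(F(\bar x)\rho)[\bar y/\bar x]$. Each loose
 occurrence in $s\rho$ is thus a $y_i$ at a position where $F(\bar x)\rho$ has
 $x_i$. By (R2), $y_i=x_i$, so $y_i\in\bar z$.
\end{itemize}
The fresh variables of the step occur neither in $\{e\}\cup P$ nor in $X\sigma$
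for $X\in V$, so $\rho$ is still a witness for $\tau$ in $C$. By construction
and~\eqref{eq:flex}, in all three cases
\[
 F\vartheta\rho=\lambda\bar x.(s\rho)\simeq_\nu
 \lambda\bar x.(F(\bar x)\rho)=F\rho,
\]
and for \rl{VE2} also $G\vartheta\rho=\lambda\bar y.(s\rho)=G\rho$. As
$\vartheta$ changes no other variable, $X\vartheta\rho\simeq_\nu X\rho$ for
every $X$. By (R3) and (R1), $\vartheta\rho$ is then a witness for $\tau$ in
$C$ as well, and~\eqref{eq:witness} gives $\tau\in\sol_\nu(C')$. \qed
\end{proof}

\begin{corollary}
\label{cor:main}
For the minimum T-norm, any run on a pattern problem $P_0$, any
$\nu\in[\mu,1]$, and any substitution $\tau$, we have $\cR(P_0\tau)\ge\nu$ if
and only if the run succeeds with an answer $(\sigma,\dg)$ such that
$\dg\ge\nu$ and $\sigma\preceq_\nu^V\tau$.
\end{corollary}
\begin{proof}
The first condition is equivalent to $\tau\in\sol_\nu(P_0;\varepsilon;1)$. In
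one direction, $\tau$ is its own witness. In the other, use
$\fv(P_0)\subseteq V$, (R3), and (R1). The second condition says that
$\tau\in\sol_\nu(C)$ for the last configuration $C$, which exists by
Theorem~\ref{thm:termination}. The two sets are equal by Lemma~\ref{lem:inv}.
\qed
\end{proof}

\begin{theorem}[Soundness of \hops]
\label{thm:soundness}
For the minimum T-norm, if a run on a pattern problem $P_0$ has the answer
$(\sigma,\dg)$, then $\cR(P_0\sigma)=\dg\ge\mu$.
\end{theorem}
\begin{proof}
The condition of \rl{Dec} ensures $\dg\ge\mu$. Apply Corollary~\ref{cor:main}
twice with $\tau=\sigma$. For $\nu=\dg$ it gives $\cR(P_0\sigma)\ge\dg$, and
for $\nu=\cR(P_0\sigma)$ it then gives $\dg\ge\cR(P_0\sigma)$. \qed
\end{proof}

\begin{theorem}[Completeness of \hops]
\label{thm:completeness}
For the minimum T-norm, let $\tau$ be an $(\cR,\mu)$-unifier of a pattern
problem $P_0$ with degree $\dg_\tau$. Then every run on $P_0$ succeeds, and its
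answer $(\sigma,\dg)$ satisfies $\dg\ge\dg_\tau$ and
$\sigma\preceq_\mu^V\tau$, where $V$ consists of all free variables except the
fresh variables of the run.
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:main} with $\nu=\dg_\tau$. Since $\nu\ge\mu$, the
relation $\simeq_\nu$ is contained in $\simeq_\mu$. \qed
\end{proof}

Since $\fv(P_0)\subseteq V$, the computed $\sigma$ is a most general unifier,
and its degree is maximal. In particular, the unification problem is unitary.

In~\cite{DK25}, completeness is stated with $\dom(\tau)$ in place of $V$, and
its proof takes the fresh variables to lie outside $\dom(\tau)$. Then
$\dom(\tau)\subseteq V$, so Theorem~\ref{thm:completeness} contains that
statement. The convention cannot be dropped: for $F\ueq F$, the answer
$\{F\mapsto H\}$ is not more general on $\{F,H\}$ than
$\{F\mapsto a,H\mapsto b\}$ when $a,b$ are constants with $\cR(a,b)=0$.

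\section{Discussion}
\label{sect:discussion}

\subsubsection*{From fuzzy to crisp.}
If $\cR$ is $0$ on all pairs of distinct symbols, then $\simeq_\nu$ is
equality. Theorems~\ref{thm:termination}--\ref{thm:completeness} then say that
ordinary pattern unification is decidable and
unitary~\cite{Miller91,Nipkow93}. So the crisp theorem is a special case of the
proof above. The fuzzy case takes hardly more work, because the arguments about
variables look only at sizes and loose occurrences, and by (R2) similarity
preserves both.

\subsubsection*{T-norms.}
The proof rests on the fact that $\dg_1\wedge\dg_2\ge\nu$ holds exactly when
$\dg_1\ge\nu$ and $\dg_2\ge\nu$. This gives (R1) and (R3), which let us replace
the witness $\rho$ by the similar substitution $\vartheta\rho$ without leaving
the level $\nu$. Among T-norms, only the minimum has this property for all
$\nu$. The restriction comes from the algorithm itself, which is incomplete for
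the product T-norm~\cite[Section~4]{DK25}.

\section{Conclusion}
\label{sect:concl}

We have reproved the theorem of Dundua and Kutsia on pattern unification modulo
similarity relations with the minimum T-norm. Apart from termination, the whole
argument is that each step preserves the solutions at each level $\nu\ge\mu$.
It also shows that a single answer $(\sigma,\dg)$ serves all higher cut values:
$\sigma$ is a most general $(\cR,\nu)$-unifier for $\mu\le\nu\le\dg$, and no
$(\cR,\nu)$-unifier exists for $\nu>\dg$.

\begin{thebibliography}{9}

\bibitem{AP17}
A\"{\i}t-Kaci, H., Pasi, G.: Lattice operations on terms over similar
signatures. arXiv:1709.00964 (2017)

\bibitem{DK25}
Dundua, B., Kutsia, T.: Higher-order pattern unification modulo similarity
relations. In: Logic-Based Program Synthesis and Transformation (LOPSTR 2025).
Springer. Numbering as in arXiv:2507.13208 (2025)

\bibitem{FGS00}
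Formato, F., Gerla, G., Sessa, M.I.: Similarity-based unification.
Fundam. Informaticae \textbf{41}(4), 393--414 (2000)

\bibitem{MM82}
Martelli, A., Montanari, U.: An efficient unification algorithm.
ACM Trans. Program. Lang. Syst. \textbf{4}(2), 258--282 (1982)

\bibitem{Miller91}
Miller, D.: A logic programming language with lambda-abstraction, function
variables, and simple unification. J. Log. Comput. \textbf{1}(4), 497--536
(1991)

\bibitem{Nipkow93}
Nipkow, T.: Functional unification of higher-order patterns. In: LICS 1993,
pp.~64--74. IEEE Computer Society (1993)

\bibitem{Sessa02}
Sessa, M.I.: Approximate reasoning by similarity-based SLD resolution.
Theor. Comput. Sci. \textbf{275}(1--2), 389--426 (2002)

\bibitem{SG89}
Snyder, W., Gallier, J.H.: Higher-order unification revisited: Complete sets of
transformations. J. Symb. Comput. \textbf{8}(1--2), 101--140 (1989)

\bibitem{Zadeh71}
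Zadeh, L.A.: Similarity relations and fuzzy orderings. Inf. Sci.
\textbf{3}(2), 177--200 (1971)

\end{thebibliography}
\end{document}
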